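# On the rigidity of deep relative trust and the normed division algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which neural networks obey *deep relative trust*, the model of gradient breakdown behind the Fromage optimiser. Take any bias-free feedforward network with at least three layers and at least two weights per layer. Its loss obeys the model exactly when, up to constants and isometries of the layers, it is the real part of a product of complex numbers, quaternions or octonions. The proof classifies norm-preserving multilinear products with any number of factors, extending the Euclidean case of theorems of Hurwitz and McCrimmon.

## 1 Introduction

A learning rate expresses a belief about how far a gradient can be followed. For a loss $\mathcal L$ with layers $W=(W_1,\dots,W_L)$ and gradients $g_l=\nabla_{W_l}\mathcal L$, Bernstein, Vahdat, Yue and Liu [1] proposed to base that belief on the inequality

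$$
\underbrace{\|g_l(W')-g_l(W)\|}_{\text{change in gradient}}\;\le\;\|g_l(W)\|\cdot\underbrace{\Big[\prod_{k=1}^L\Big(1+\frac{\|W_k'-W_k\|}{\|W_k\|}\Big)-1\Big]}_{\text{distance }D(W,W')}. \tag{1}
$$

They call it deep relative trust. They motivate it by the compositional structure of a network, adopt it as a modelling assumption, and deduce a descent lemma and an optimiser. The same assumption supports the multiplicative updates of [2].

A non-constant loss violates (1) if it has a critical point whose layers are all non-zero. But that observation leaves every other loss untouched, and one might hope to design an architecture for which the assumption is a theorem. So we ask: *which networks obey deep relative trust?*

**Contributions:**

1. We give the complete list. Inequality (1), assumed only for small perturbations, forces the loss to be a composition of multiplications in a normed division algebra (Theorem 1).
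2. To obtain the list, we classify the multilinear products on $\mathbb R^d$ that multiply norms (Theorem 2). Hurwitz [3] treated two factors and McCrimmon [4] treated three. We treat any number.
3. We test two relaxations: inserting an arbitrary constant into (1), and requiring it only on a set of positive measure. For broad classes of networks, these still limit each layer to 16 and 8 weights respectively (Theorems 3 and 4).

## 2 Patti chiari...

*...clear terms come first.*

### Losses and trust

We flatten layer $l$ into a vector $W_l\in\mathbb R^{d_l}$, so that $d_l$ counts its weights and $\|\cdot\|$ is the Frobenius norm. **Throughout, every $d_l\ge2$.** The set $\Omega$ on which all layers are non-zero is then connected.

We write $\hat v=v/\|v\|$. A matrix is *conformal* if it is a multiple of an orthogonal matrix. *Homogeneous* means positively homogeneous of degree one.

The only structural feature we need is that shrinking any one layer silences the network.

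**Definition 1 (Feedforward loss).** A function $\mathcal L$ is a feedforward loss if it is locally Lipschitz on $\Omega$ and, for every $R$, there is a constant $C_R$ such that

$$|\mathcal L(W)-\mathcal L(0)|\le C_R\prod_{l=1}^L\|W_l\|\qquad\text{whenever }\|W\|\le R.$$

This covers bias-free multilayer perceptrons and convolutional networks, with any pattern of weight sharing inside a layer. The nonlinearities may be any locally Lipschitz maps that fix zero. The finite dataset and the locally Lipschitz loss on the outputs are arbitrary.

**Definition 2 (Deep relative trust).** A feedforward loss obeys deep relative trust *with constant $K$* if there is an $\varepsilon>0$ such that

$$\|g_l(W')-g_l(W)\|\le K\,\|g_l(W)\|\,D(W,W')$$

for all $l$ and all points of differentiability $W,W'\in\Omega$ with $D(W,W')<\varepsilon$. If no constant is mentioned, then $K=1$.

This asks less than [1], where the perturbation is unrestricted.

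### Perturbation bounds in deep learning

Theorem 1 of [1] bounds the relative change in a perceptron's output and Jacobians. It requires well-conditioned weights and perturbations, and its constant is exponential in depth.

Other rigorous bounds avoid dividing by the quantity being perturbed. Neyshabur et al. [5] and the later work on automatic gradient descent [6] compare the change in output to a product of operator norms. The modular norm [7] gives absolute smoothness bounds. Zhang et al. [8] let smoothness grow with the gradient norm, but retain an additive constant. None of these works characterises the functions that satisfy a purely relative bound.

### Normed products

The normed division algebras are $\mathbb R$, $\mathbb C$, the quaternions $\mathbb H$ and the octonions $\mathbb O$, of dimensions 1, 2, 4 and 8. Networks over such algebras have been studied as a modelling choice, for example in [9].

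A *word* $P(z_1,\dots,z_m)$ is a product that uses each variable exactly once, in some order and with some bracketing. An example is $(z_3z_1)(z_2z_4)$.

**Definition 3 (Normed product).** A normed product with $m\ge2$ factors is a multilinear map $\mu:(\mathbb R^d)^m\to\mathbb R^d$ such that $\|\mu(w_1,\dots,w_m)\|=\prod_i\|w_i\|$.

Every word is a normed product. Up to isometries, the converse is due to Hurwitz [3] for $m=2$. For $m=3$ it is due to McCrimmon [4], who works over arbitrary fields.

## 3 The networks that can be trusted

*Suppose that you may adjust the dials of a sealed machine, and you learn only that its response never changes faster than the dials do. Could you draw the mechanism inside?*

Begin with the bilinear loss $\langle Mx,y\rangle$, whose gradient in $y$ is $Mx$. Perturbing $x$ in (1) gives

$$\frac{\|M\,\Delta x\|}{\|\Delta x\|}\le\frac{\|Mx\|}{\|x\|}.$$

Since $x$ is arbitrary, $M$ must stretch every direction equally. The inequality has forced an equality. Our main result shows that the same happens without assuming linearity.

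**Theorem 1.** *Let $\mathcal L$ be a non-constant feedforward loss with $L\ge3$ layers. The following are equivalent.*

1. *$\mathcal L$ obeys deep relative trust.*
2. *Inequality (1) holds for perturbations of every size.*
3. *All layers have the same size $d\in\{2,4,8\}$, and*
$$\mathcal L(W)=\mathcal L(0)+c\cdot\operatorname{Re}P(U_1W_1,\dots,U_LW_L)$$
*for some $c>0$, some word $P$, and linear isometries $U_l$ from $\mathbb R^d$ onto $\mathbb C$, $\mathbb H$ or $\mathbb O$.*

Appendix A contains the proof, which uses Theorem 2 below. We first zoom in on the zero network, where the loss becomes homogeneous. An extremal argument shows that this limit is multilinear. A degree argument then carries the rigidity back to weights of every size.

Three consequences stand out.

1. *Trust implies composition.* The reasoning in [1] leads from a compositional function to inequality (1). Theorem 1 recovers a composition from the inequality.
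2. *The motivating example is nearly the only one.* The scalar network $a\cdot b\cdot x$ of [1] can be deepened, and its scalars can be moved to a larger division algebra. Nothing else is possible.
3. *No non-constant feedforward loss that is bounded below obeys the model.* This excludes cross-entropy, hinge and square losses, whether or not they attain their infimum.

The standing assumptions are needed. With two layers, the answer is $\mathcal L(0)+\langle MW_1,W_2\rangle$ for a conformal $M$ of any size (Lemma 4). With one weight per layer, $\Omega$ is disconnected and functions such as $|W_1W_2W_3|$ also satisfy Definition 2.

## 4 Normed products with many factors

The analysis behind Theorem 1 ends by showing that $g_L$ is a multiple of a normed product of the other layers. Deep networks therefore require the following result.

**Theorem 2.** *Let $\mu$ be a normed product with $m\ge2$ factors on $\mathbb R^d$, where $d\ge2$. Then $d\in\{2,4,8\}$. Identify the target isometrically with the normed division algebra $\mathbb K$ of that dimension. Then there are linear isometries $U_i:\mathbb R^d\to\mathbb K$ and a word $P$ such that*

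$$\mu(w_1,\dots,w_m)=P(U_1w_1,\dots,U_mw_m).$$

So every normed product can be evaluated by a binary tree of multiplications. The choice of word matters: three factors already give three classes over $\mathbb H$ and six over $\mathbb O$ [4].

The restriction on $d$ is Hurwitz's. The new statement is the factorisation for $m\ge4$, for which we know of no earlier proof. It is not a formal consequence of the case $m=3$. For quasigroups, Krotov and Potapov [10] show that an operation factorises if its restrictions to three and to four variables do, while three variables alone do not suffice.

Appendix B first gives a short matrix proof of the Euclidean case of McCrimmon's theorem. It then adds one factor at a time. A classical rank inequality [11] shows that the factorisations obtained at two values of the new factor overlap in at least half of their dimensions. We show that such an overlap forces them to share a factor.

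## 5 Weaker kinds of trust

### An arbitrary constant

Theorem 1 is sharp in $K$. The function $\prod_l\|W_l\|$ obeys deep relative trust with every constant $K>1$, for layers of any size (Appendix C). But this function cannot describe a network with a linear output layer. To make use of such structure, define the *leading term*

$$F(W)=\lim_{t\downarrow0}\,t^{-L}\big[\mathcal L(tW)-\mathcal L(0)\big].$$

**Theorem 3.** *Let a feedforward loss with $L\ge3$ layers obey deep relative trust with some finite constant. Suppose that its leading term $F$ exists and is not identically zero.*

*a) If $F$ is multilinear, then all layers have the same size $d\in\{2,4,8\}$.*

*b) If $F$ is homogeneous in every layer and linear in the last, then no layer has more than 16 weights.*

To interpret the hypotheses, take a bias-free network whose last layer is linear and whose loss is differentiable at zero output. Part a) covers nonlinearities that are differentiable at zero, such as tanh. Part b) covers relu and leaky relu. The condition $F\not\equiv0$ says that some network with small weights has a first-order effect on the loss.

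Since the constant is arbitrary, the theorem is unchanged if Frobenius norms are replaced by operator norms or any others. The obstruction is topological, and rests on theorems of Adams [12] and Browder [13].

### A set of positive measure

One might also hope that violations are rare. Call a loss *piecewise multilinear* if, outside a null set, weight space is a finite union of open sets on each of which the loss is a constant plus a multilinear form. Bias-free relu networks with hinge, absolute or linear losses are examples.

**Theorem 4.** *Consider a piecewise multilinear loss with $L\ge3$ layers. Unless all layers have the same size $d\in\{2,4,8\}$, almost every $W$ with non-zero gradient admits arbitrarily small perturbations that violate (1).*

Both theorems are proved in Appendix C.

## 6 Discussion

The authors of [1] offer deep relative trust as a model, and our results do not dispute the performance of the optimiser that it suggested. They identify what the model describes exactly: a network of width one over a division algebra. They also give a reason for the form of the bounds in [5–8]. Under the hypotheses of Theorem 3, a uniform guarantee for a wide network cannot be proportional to the layer's gradient norm, whatever norms and constants are used.

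Two questions remain. First, we do not know whether 16 can be lowered to 8 in Theorem 3b, although unequal layer sizes do occur there. Second, we have relaxed the constant and the set of weights separately. Is there a $\delta>0$, independent of layer size, such that every multilinear loss with large layers violates (1) by a factor $1+\delta$ at most weights where its gradient is non-zero? That would be an average-case form of Hurwitz's theorem.

## Broader impact

This work is mathematical and reports no experiments. It may help designers of learning rules to judge which smoothness assumptions can be met exactly.

## Appendix A: From trust to multilinearity

We start with regularity and compactness, which hold at any depth and for any constant.

**Lemma 1.** *Consider feedforward losses that obey deep relative trust with constant $K$.*

*a) Such a loss is $C^1$ on $\Omega$, with locally Lipschitz gradient. If it is non-constant, then no $g_l$ vanishes anywhere on $\Omega$.*

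*b) Take a sequence of such losses with $\mathcal L(0)=0$ and common $C_R$ and $\varepsilon$. Some subsequence converges locally uniformly on $\Omega$, together with its gradients, to another such loss.*

*Proof.* a) The gradient exists almost everywhere and is locally bounded. By Definition 2 it is locally Lipschitz where it exists, so it has a locally Lipschitz extension to $\Omega$. A locally Lipschitz function whose weak gradient is continuous is $C^1$.

The zero set of $g_l$ is closed in $\Omega$, and it is open by Definition 2. If it is non-empty, then it is all of $\Omega$. The loss is then independent of $W_l$, and letting $W_l\to0$ shows that it equals $\mathcal L(0)$.

b) We may assume that $K\varepsilon\le1$ and $\varepsilon\le1$. Move $W_l$ a distance $\frac\varepsilon2\|W_l\|$ in the direction of $g_l(W)$. Along the way $g_l$ changes by at most half its initial norm, so the loss rises by at least $\frac\varepsilon4\|W_l\|\|g_l(W)\|$.

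Definition 1 therefore bounds the gradients locally, uniformly along the sequence. Definition 2 makes them locally equi-Lipschitz. Apply Arzelà–Ascoli and extend the limit by zero outside $\Omega$. Both defining inequalities pass to the limit. ∎

We now work with two layers. Call $f:\mathbb R^p\times\mathbb R^q\to\mathbb R$ *trusted* if it is a non-constant feedforward loss that vanishes at the origin and obeys deep relative trust with $K=1$. Write $a=\nabla_xf$ and $b=\nabla_yf$.

Let $h$ be either $a$ or $b$. If $x$ moves along a smooth curve while $y$ is fixed, then almost everywhere on the curve

$$
\Big(\frac{d}{dt}\log\|h\|\Big)^2+\Big\|\frac{d\hat h}{dt}\Big\|^2=\frac{\|\dot h\|^2}{\|h\|^2}\le\frac{\|\dot x\|^2}{\|x\|^2}. \tag{2}
$$

The same holds with $x$ and $y$ exchanged. In particular, on any sphere about the origin in either layer, $\hat h$ does not increase angles.

**Lemma 2 (Zooming in).** *If $f$ is trusted, then along some sequence $t\to0$ the functions $f(tx,y)/t$ converge, as in Lemma 1b, to a trusted function $F$ that is homogeneous in $x$.*

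*Proof.* For $0<t\le1$ these functions share the constants of $f$, so Lemma 1b supplies a limit $F$. Put $B=\nabla_yF$.

By (2), $\|b(tx,y)\|/t$ is non-increasing in $t$. It converges along our sequence, so it has a finite positive limit as $t\downarrow0$. Hence $B\ne0$, and $\|B(sx,y)\|=s\|B(x,y)\|$ for all $s>0$.

Now apply (2) to $B$ along the ray $s\mapsto sx$. The first term already equals the right-hand side, so $\hat B$ is constant on the ray. Thus $B(sx,y)=sB(x,y)$, and $F(sx,y)-sF(x,y)$ is independent of $y$. Letting $y\to0$ shows that this difference is zero. ∎

**Lemma 3 (The homogeneous case).** *If $f$ is trusted and homogeneous in both layers, then $p=q$ and $f(x,y)=\langle Mx,y\rangle$ with $M$ conformal.*

*Proof. Step 1: the gradient norms.* Fix $y$, and let $J$ be the derivative of $b(\cdot,y)$ at a point $x$ where it exists. Trust gives $\|J\|_{\mathrm{op}}\le\|b\|/\|x\|$, while homogeneity gives $Jx=b$. So $x$ is a top singular vector of $J$, and

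$$J^Tb=J^TJx=\frac{\|b\|^2}{\|x\|^2}\,x.$$

This says that $\log(\|b\|/\|x\|)$ has zero gradient in $x$ almost everywhere. It is locally Lipschitz, so it is constant in $x$. The same argument applies to $a$. For unit vectors $x$ and $y$ we may therefore write

$$\|a(x,y)\|=\alpha(x),\qquad\|b(x,y)\|=\beta(y).$$

*Step 2: each $f(x,\cdot)$ with $x\neq0$ takes both signs.* Otherwise, after negating $f$ if necessary, $f(x,\cdot)\ge0$. It has no zero at $y\ne0$, since such a zero would be a critical point. Euler's identity gives $\langle b,y\rangle=f>0$. So the self-map $\hat b(x,\cdot)$ of the unit sphere is homotopic to the identity, and is onto.

Take unit vectors $y,y'$ at a small angle $\theta>0$, with gradients $b,b'$. The point $(\cos\theta)y'$ lies at distance $\sin\theta$ from $y$, and its gradient is also $b'$. Applying trust in both directions gives

$$\min(\|b\|,\|b'\|)\cdot\|\hat b-\hat b'\|\le\|b-b'\|\le\min(\|b\|,\|b'\|)\cdot\sin\theta.$$

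Since $\sin\theta<2\sin(\theta/2)=\|y-y'\|$, the map $\hat b(x,\cdot)$ strictly decreases small angles. By subdividing a geodesic, no two of its values are antipodal. This contradicts surjectivity.

*Step 3: linearity.* By symmetry, assume that $c:=\min\alpha\le\min\beta$. Take any unit $x$ with $\alpha(x)=c$. For unit $y$, Euler's identity gives

$$f(x,y)=c\cos\angle\big(a(x,y),x\big). \tag{3}$$

Let $y^+$ and $y^-$ maximise and minimise $f(x,\cdot)$ on the unit sphere. At these points $b=f\,y$, so Step 2 gives $f(x,y^\pm)=\pm\beta(y^\pm)$. As $\beta\ge c$, equation (3) forces $\hat a(x,y^\pm)=\pm x$.

Because $\hat a(x,\cdot)$ does not increase angles, $y^-=-y^+$. For the same reason, every unit $y$ satisfies

$$\angle(a,x)\le\angle(y,y^+),\qquad \pi-\angle(a,x)\le\pi-\angle(y,y^+).$$

The two angles are therefore equal, and $f(x,y)=c\langle y,y^+\rangle$. Thus $f(x,\cdot)$ is linear and $\beta\equiv c$.

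We may now exchange the layers and run this argument at every unit $y$. It shows that every $f(\cdot,y)$ is linear and that $\alpha\equiv c$. The first argument then applies at every unit $x$. So $f=\langle Mx,y\rangle$, where both $M/c$ and $M^T/c$ preserve norms. ∎

**Lemma 4 (Two layers).** *If $f$ is trusted, then $p=q$ and $f(x,y)=\langle Mx,y\rangle$ with $M$ conformal.*

*Proof.* Apply Lemma 2 first in $x$ and then in $y$. The second limit preserves homogeneity in $x$. By Lemma 3, $p=q$ and the limit is a non-zero conformal bilinear form.

For any trusted function with $p=q$, consider the self-map $u\mapsto\hat b(ru,y)$ of the unit sphere. By connectedness, its degree is independent of $r>0$ and $y\ne0$. The degree is unchanged by rescaling a layer and by our two limits. So for $f$ it is $\pm1$, and the map is onto.

A 1-Lipschitz map of a compact metric space onto itself is an isometry [14, §1.6]. Hence $u\mapsto\hat b(ru,y)$ is the restriction of an orthogonal matrix. Along the sphere, the second term of (2) then equals the right-hand side, so $\|b\|$ is constant there. We have shown that

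$$b(ru,y)=Q(r,y)\,u\quad\text{for all unit }u,\qquad Q(r,y)\text{ conformal and non-zero}. \tag{4}$$

Integrating (4) along the ray from $0$ to $y$ shows that $u\mapsto f(ru,y)$ is the restriction of a linear function. The same holds in the other layer. Therefore, for unit $u$ and $v$,

$$f(ru,sv)=\langle u,N(r,s)\,v\rangle,$$

where the matrix $N$ is $C^1$ and tends to zero as $s\to0$.

Write $N_s=\partial N/\partial s$, and take orthonormal vectors $v,v'$. Differentiating $f$ at $y=sv$ in these two directions gives $Q^Tv=N_sv$ and $Q^Tv'=Nv'/s$. By (4),

$$sN_sv\ \text{ and }\ Nv'\ \text{ are orthogonal and have the same non-zero length.} \tag{5}$$

Orthogonality makes every $v$ an eigenvector of $N^TN_s$, so that matrix is scalar. Then $\partial_s(N^TN)$ is scalar. Integrating from $s=0$ shows that $N^TN$ is scalar, and it is non-zero by (5).

It follows that $N$ is conformal and that $sN_s=\gamma N$ for a continuous scalar $\gamma$. The lengths in (5) give $\gamma=\pm1$, and the limit at $s=0$ excludes $-1$. So $N(r,s)=sN(r,1)$. By symmetry, $N(r,s)=rs\,N(1,1)$. ∎

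**Proof of Theorem 1.** Clearly 2 implies 1.

Assume 1, and put $T=\mathcal L-\mathcal L(0)$. By Lemma 1a, freezing all but two layers at non-zero values leaves a trusted function. Lemma 4 then shows that $T$ is multilinear, that all layers have the same size, and that $W_k\mapsto g_L$ is conformal for each $k<L$.

Changing one layer at a time, we see that $\|g_L\|$ takes a single value $c>0$ on unit layers. So $\mu=g_L/c$ is a normed product with $L-1$ factors, and $T=c\langle\mu,W_L\rangle$. Statement 3 follows from Theorem 2 and the identity $\langle z,w\rangle=\operatorname{Re}(z\bar w)$, since conjugation is an isometry.

Finally, assume 3. A word is conformal in each variable, so $\|g_l\|=c\prod_{k\ne l}\|W_k\|$. Moreover, $g_l$ is multilinear in the layers $k\ne l$. Expanding $g_l(W+\Delta W)$ and applying the triangle inequality gives

$$\|g_l(W+\Delta W)-g_l(W)\|\le c\prod_{k\ne l}\big(\|W_k\|+\|\Delta W_k\|\big)-c\prod_{k\ne l}\|W_k\|.$$

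This implies (1) for every $\Delta W$. ∎

## Appendix B: Factorising normed products

A *complex structure* will mean a matrix that is both skew and orthogonal. We use two classical facts.

**(H)** *Theorem 2 holds for $m=2$.* Hurwitz's theorem gives $d\in\{2,4,8\}$ and $\mu(x,y)=U_0(U_1x\cdot U_2y)$ for isometries $U_i$. Every $U_0\in SO(\mathbb K)$ satisfies $U_0(zw)=(Uz)(U'w)$ for some isometries $U,U'$. For $\mathbb O$, this is the triality principle [15]. The identity $\overline{zw}=\bar w\bar z$ handles determinant $-1$.

**(C)** *Let $J_1,\dots,J_7$ be anticommuting complex structures on $\mathbb R^8$. The matrices $J_i$ and $J_iJ_j$ with $i<j$ form a basis of the skew matrices. The matrices $J_iJ_jJ_k$ with $i<j<k$ form a basis of the traceless symmetric matrices.* This follows from the Clifford algebra isomorphism $\mathrm{Cl}_6\cong\mathbb R^{8\times8}$ [16, Chapter I] and the relation $J_7=\pm J_1\cdots J_6$.

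Freezing all but two factors of a normed product and applying (H), we may assume that $d\in\{2,4,8\}$.

Call $T(w,z)=\langle\mu(w),z\rangle$ a *normed form* with $m+1$ slots. If all slots except $z$ and one other are frozen at unit vectors, what remains is an orthogonal matrix. Its transpose is orthogonal too. So the gradient of $T$ in *any* slot is a normed product of the other slots.

For a normed product $\nu$, define the $d$-dimensional space of multilinear forms

$$\mathcal R(\nu)=\{\langle\nu(\cdot),z\rangle: z\in\mathbb R^d\}.$$

Partition the slots of $T$ into sets $S$ and $S'$, each of size at least two. The *flattening* of $T$ is its coefficient matrix, with the indices from $S$ labelling rows and those from $S'$ labelling columns. Its column space is spanned by the forms $T(\cdot,w_{S'})$. Freezing all but one slot of $S'$ shows that this space contains some $\mathcal R(\nu)$. So the rank is at least $d$.

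We say that $T$ *splits* across the partition if the rank is exactly $d$. In that case

$$T=\langle\nu(w_S),\nu'(w_{S'})\rangle \tag{6}$$

for a multilinear map $\nu'$. Maximising over unit vectors in the slots $S$ shows that $\nu'$ is a normed product. The column and row spaces of the flattening are then $\mathcal R(\nu)$ and $\mathcal R(\nu')$.

The next lemma amounts to the Euclidean case of McCrimmon's theorem [4].

**Lemma 5 (Four slots).** *Every normed form with four slots splits.*

*Proof.* Write the form as $\langle w,M(x,y)z\rangle$, where $M(x,y)$ is orthogonal for unit $x,y$. Given orthonormal pairs $(x_0,x)$ and $(y_0,y)$, put $O=M(x_0,y_0)$ and

$$A=O^TM(x,y_0),\qquad B=O^TM(x_0,y),\qquad C=O^TM(x,y).$$

The matrix $X=I+sA+tB+stC$ satisfies $X^TX=(1+s^2)(1+t^2)I$. Comparing coefficients shows that $A$ and $B$ are complex structures, that $C$ is orthogonal, and that

$$C+C^{-1}=AB+BA,\qquad ACA^{-1}=BCB^{-1}=C^{-1}. \tag{7}$$

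Hence $C$ commutes with $AB$ and with its inverse $BA$. Define $E_+=C-AB$ and $E_-=C-BA$. By (7), both are skew, both anticommute with $A$ and $B$, and

$$E_+E_-=E_-E_+=C^2-C(C+C^{-1})+I=0. \tag{8}$$

We regard $E_\pm$ as bilinear functions of $(x,y)\in x_0^\perp\times y_0^\perp$.

*Case 1: for some $(x_0,y_0)$, one of $E_\pm$ vanishes identically.* If $E_+\equiv0$, then bilinearity gives $M(x,y)=M(x,y_0)O^TM(x_0,y)$ for all $x$ and $y$. The form splits across $\{x,w\}$ and $\{y,z\}$. If $E_-\equiv0$, exchange $x$ and $y$.

*Case 2: this happens for no $(x_0,y_0)$.* Fix an arbitrary $(x_0,y_0)$. Both $E_\pm$ are non-zero on a dense open set of unit pairs $(x,y)$. Consider such a pair.

The images $V_\pm$ of $E_\pm$ are non-zero, mutually orthogonal by (8), and invariant under $A$ and $B$. The commutator $Z=BA-AB=E_+-E_-$ equals $\pm E_\pm$ on $V_\pm$. It is therefore invertible on each of these spaces.

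A subspace invariant under a complex structure has even dimension, and any two complex structures on a plane commute. So every non-zero subspace of $V_\pm$ invariant under $A$ and $B$ has dimension at least four. Consequently $d=8$, the spaces $V_\pm$ are four-dimensional and irreducible, and $Z$ is invertible. The matrix

$$H=Z^{-1}(E_++E_-)$$

acts as $\pm1$ on $V_\pm$.

The symmetric matrix $AB+BA$ commutes with $A$ and $B$, so it is scalar on each $V_\pm$. Its traceless part $\Sigma$ therefore satisfies

$$\Sigma=\lambda H,\qquad\lambda=\tfrac18\operatorname{tr}(\Sigma H),\qquad\lambda^2=\tfrac18\operatorname{tr}\Sigma^2.$$

Now keep $y$ fixed and let $x$ range over $x_0^\perp\cong\mathbb R^7$. These identities hold on a dense open set. The matrices $\Sigma$, $Z$ and $E_\pm$ are linear in $x$, so $\lambda$ is a rational function whose square is a quadratic form. By unique factorisation, $\lambda$ is a linear form, possibly zero. Since $\Sigma$ is symmetric and $\operatorname{tr}\Sigma^2=8\lambda^2$, it vanishes on a subspace of dimension at least six.

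In orthonormal coordinates, $A=\sum_ix_iJ_i$ for anticommuting complex structures $J_1,\dots,J_7$. By (C), we can write

$$B=\sum_ib_iJ_i+\sum_{i<j}\omega_{ij}J_iJ_j.$$

The coordinates of $\Sigma$ in the basis $J_iJ_jJ_k$ are those of $2\,x\wedge\omega$. For a non-zero 2-form $\omega$, the solutions of $x\wedge\omega=0$ form a space of dimension at most two. Hence $\omega=0$.

This means that $M(x_0,y)\in M(\mathbb R^8,y_0)$. The inclusion holds for a dense set of unit $y\perp y_0$ and trivially for $y=y_0$, so it holds for all $y$. Since $x_0$ was arbitrary, all the matrices $M(x,y)$ lie in one eight-dimensional space. The form splits across $\{x,y\}$ and $\{z,w\}$. ∎

To go further we need the overlap property described in Section 4.

**Lemma 6 (Half determines the whole).** *Let $\nu$ and $\nu'$ be normed products of the same $m\ge2$ variables. If $\mathcal R(\nu)\cap\mathcal R(\nu')$ has dimension at least $d/2$, then $\mathcal R(\nu)=\mathcal R(\nu')$.*

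*Proof.* First let $m=2$, so that both spaces consist of conformal matrices. After multiplying both by one orthogonal matrix, we may assume that they contain $I$. Within either space, polarisation gives

$$X^TY+Y^TX=\tfrac2d\operatorname{tr}(X^TY)\,I.$$

So any orthonormal basis that starts with $I$ continues with $d-1$ anticommuting complex structures. Choose such bases for the two spaces with a common initial part $I,J_1,\dots,J_{d/2-1}$.

The remaining $d/2$ elements of either basis lie in the space of skew matrices that anticommute with $J_1,\dots,J_{d/2-1}$. It suffices to check that this space has dimension $d/2$.

- For $d=2$, it is the line of all skew matrices.
- For $d=4$, it is complementary to the skew matrices that commute with $J_1$. These form $\mathfrak u(2)$, so its dimension is $6-4=2$.
- For $d=8$, conjugation by each $J_k$ is diagonal in the basis from (C), and $J_iJ_j$ anticommutes with $J_k$ only when $k\in\{i,j\}$. So the space is spanned by $J_4,\dots,J_7$.

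Now let $m>2$. For unit $w_2,\dots,w_m$, there is a unique matrix $\Theta(w_2,\dots,w_m)$ such that $\nu'(w)=\Theta\,\nu(w)$ for all $w_1$.

Fix $j\ge2$ and freeze all variables except $w_1$ and $w_j$ at unit vectors. Restriction is injective on $\mathcal R(\nu)$ and on $\mathcal R(\nu')$, so the restricted spaces still share at least $d/2$ dimensions. By the case $m=2$ they coincide, which says that $\Theta$ does not depend on $w_j$. As $j$ was arbitrary, $\Theta$ is constant. ∎

**Lemma 7 (Any number of slots).** *Every normed form with at least four slots splits.*

*Proof.* We use induction, starting from Lemma 5. Let $T$ have at least five slots, and let $T_e$ be the form obtained by placing $e$ in the last slot. For every unit $e$, the form $T_e$ splits across some partition.

For a given partition, the vectors $e$ for which the flattening has rank at most $d$ form an algebraic set. Finitely many such sets cover $\mathbb R^d$, so one of them is all of $\mathbb R^d$. Fix the corresponding partition. Its flattening $\Phi_e$ is linear in $e$ and has rank exactly $d$ when $e\ne0$.

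Take non-zero $e$ and $e'$. Write $\Phi_e=XY^T$ and $\Phi_{e'}=X'Y'^T$, where each factor has $d$ columns. Suppose that the two column spaces share $\gamma$ dimensions and the two row spaces share $\rho$. Sylvester's rank inequality gives

$$d\ \ge\ \operatorname{rank}\Phi_{e+e'}=\operatorname{rank}\big([X\ X'][Y\ Y']^T\big)\ \ge\ (2d-\gamma)+(2d-\rho)-2d.$$

Thus $\gamma\ge d/2$ or $\rho\ge d/2$. By (6) and Lemma 6, the matrices $\Phi_e$ and $\Phi_{e'}$ have the same column space or the same row space.

It follows that one of these two spaces is independent of $e\ne0$. Indeed, suppose that $e_1$ and $e_2$ give different row spaces. They then give the same column space. Any other $e$ differs in row space from at least one of them, and so gives that column space too.

Let $S$ be the side of the partition whose space is constant. Whatever is placed in all the other slots of $T$, the resulting form on $S$ lies in this one $d$-dimensional space. So $T$ splits across $S$ and its complement. ∎

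**Proof of Theorem 2.** We use induction on $m$, starting from (H). For $m\ge3$, Lemma 7 splits the form $\langle\mu(w),z\rangle$. Let $S$ be the side that does not contain $z$. Taking the gradient of (6) in $z$ gives

$$\mu(w)=\mu'\big(\nu(w_S),(w_i)_{i\notin S}\big),$$

where $\mu'$ and $\nu$ are normed products, each with between $2$ and $m-1$ factors.

By induction, $\mu'$ is a word in isometric images of its arguments. One letter of that word is $U\nu(w_S)$ for some isometry $U$. This letter is itself a normed product with values in $\mathbb K$, so by induction it is a word in isometric images of the variables in $S$. Substituting one word into the other completes the proof. ∎

## Appendix C: The two relaxations

We use two facts from topology.

**(A)** *If a continuous map $S^{d-1}\times S^{d-1}\to S^{d-1}$ with $d\ge2$ is a homeomorphism in each variable separately, then $d\in\{2,4,8\}$.* Such a map makes the sphere an $H$-space, so this is Adams's theorem [12].

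**(B)** *A $C^1$ submersion $S^n\to S^k$ with $n>k\ge1$ exists only if $(n,k)$ is $(3,2)$, $(7,4)$ or $(15,8)$.*

Here is how (B) follows from [13]. A nearby smooth map is still a submersion, and hence a fibre bundle by Ehresmann's theorem. We cannot have $k=1$, since a lift to $\mathbb R$ would have a critical point. So the fibre is connected. Browder's theorem states that a connected fibre of a bundle whose total space is a sphere, when the base and fibre are non-trivial polyhedra, has the homotopy type of $S^j$ with $j\in\{1,3,7\}$. Our fibre is a closed manifold, so $n-k=j$. The homotopy exact sequence then gives $k=j+1$.

**Proof of Theorem 3.** For $0<t\le1$, the functions $t^{-L}[\mathcal L(tW)-\mathcal L(0)]$ share the constants of $\mathcal L$. By Lemma 1, their limit $F$ is $C^1$ on $\Omega$ and none of its layer gradients vanishes there. In both parts we can write

$$F=\langle W_L,G(W_1,\dots,W_{L-1})\rangle,$$

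where $G\ne0$ on $\Omega$.

a) For $k\ne l$, with the other layers non-zero, the linear map $W_k\mapsto\nabla_{W_l}F$ is injective. Hence all layers have the same size $d$. Freeze every argument of $G$ except $W_1$ and $W_2$. Then $\hat G$ is a homeomorphism of the unit sphere in each remaining variable, and (A) applies.

b) For $l<L$, the vector $(\partial G/\partial W_l)^TW_L$ is non-zero for every $W_L\ne0$. So $\partial G/\partial W_l$ is onto. By homogeneity it sends $W_l$ to $G$. Therefore, as a function of layer $l$,

$$\hat G:S^{d_l-1}\to S^{d_L-1}$$

is a submersion. In particular, $d_l\ge d_L$.

Suppose that some $d_l>d_L$. Then (B) gives $d_L\in\{3,5,9\}$, and every layer has size $d_L$ or $2d_L-2$. All sizes are at most 16.

Otherwise all layers have the same size $d$, and $\hat G$ is a covering map in each variable. Either $d=2$, or the sphere is simply connected and these coverings are homeomorphisms. In the latter case (A) gives $d\le8$. ∎

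**Proof of Theorem 4.** Suppose that the conclusion fails. Then some piece of the loss, with multilinear form $T\ne0$, contains a non-null set of points $W$ at which (1) holds for all sufficiently small perturbations.

For $k\ne l$, write $\nabla_{W_l}T=MW_k$, where the matrix $M$ depends polynomially on the other layers. At each of these points, perturbing $W_k$ gives $\|M\|_{\mathrm{op}}\le\|MW_k\|/\|W_k\|$. Consequently

$$\|W_k\|^2\,M^TMW_k=\|MW_k\|^2\,W_k.$$

This polynomial identity holds on a non-null set, so it holds everywhere. Every vector is then an eigenvector of $M^TM$, which must be scalar. Exchanging $k$ and $l$ shows that $MM^T$ is scalar too.

Since $M\not\equiv0$, we obtain $d_k=d_l$, and $M$ is always conformal. As in the proof of Theorem 1, $T$ is a multiple of a normed form. Its layers therefore have a common size in $\{2,4,8\}$. ∎

**Two examples.** For $\mathcal L=\prod_l\|W_l\|$, we have $g_l=\hat W_l\prod_{k\ne l}\|W_k\|$. Put $\delta_k=\|W_k'-W_k\|/\|W_k\|$ and suppose that $D(W,W')<\varepsilon<1$. Since $\|\hat v-\hat v'\|\le\|v-v'\|/\sqrt{\|v\|\|v'\|}$,

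$$\frac{\|g_l(W')-g_l(W)\|}{\|g_l(W)\|}\le\prod_{k\ne l}(1+\delta_k)-1+\frac{\delta_l}{\sqrt{1-\delta_l}}\le\frac{D(W,W')}{\sqrt{1-\varepsilon}}.$$

So every constant $K>1$ is attained, as claimed in Section 5.

For the second example, extend the Hopf map $S^7\to S^4$ homogeneously to $\pi:\mathbb O\to\mathbb R^5$, and take

$$\mathcal L=\big\langle W_L,\pi\big(P(W_1,\dots,W_{L-1})\big)\big\rangle$$

for an octonion word $P$. This loss is smooth on $\Omega$ and homogeneous in every layer. Since $\pi$ is a submersion away from zero, no layer gradient vanishes on $\Omega$. Rescaling to unit layers and using compactness, it obeys deep relative trust with some finite constant. Hence the layer sizes $(8,\dots,8,5)$ occur in Theorem 3b.
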